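# A THREE-POINT CRITERION FOR NONEXPANSIVE RETRACTS AND FIXED POINT SETS OF QUASI-NONEXPANSIVE MAPPINGS IN SMOOTH, STRICTLY CONVEX, REFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a nonempty closed convex set in a smooth reflexive Banach space. We prove that $F$ is a nonexpansive retract of the space if and only if any three closed balls that are centred in $F$ and have a common point have one in $F$. An equivalent condition is that the duality mapping sends every tangent cone of $F$ onto a convex set. If the space is also strictly convex, these sets are exactly the fixed point sets of its quasi-nonexpansive self-mappings, that is, the optimal sets of Beauzamy and Maurey. If the space has in addition the Kadec–Klee property, the variational inequality of the viscosity method has a unique solution on each of them. In strictly convex spaces that are not smooth, optimal sets are nonexpansive retracts in dimension at most three, but not always in dimension four.

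## 1. Introduction

Let $X$ be a real Banach space with normalized duality mapping $J$, and let $C\subset X$ be nonempty, closed and convex. A mapping $T:C\to X$ is *quasi-nonexpansive* if its fixed point set $F(T)$ is nonempty and
$$\|Tx-p\|\le\|x-p\|,\qquad \forall x\in C,\ p\in F(T).$$
A set $F\subset C$ is a *nonexpansive retract* of $C$ if some nonexpansive mapping $R:C\to F$ fixes every point of $F$.

For a smooth space $X$, a set $\Omega\subset C$ and a contraction $f$, viscosity approximation methods aim at the solution of
$$z\in\Omega,\qquad \langle z-f(z),J(p-z)\rangle\ge0,\quad\forall p\in\Omega. \tag{1.1}$$
Such methods were developed by Moudafi [15] and Xu [22] for nonexpansive mappings, by Takahashi and Takahashi [20] for equilibrium problems, and by Maingé [14] for quasi-nonexpansive mappings in Hilbert spaces. In 2013, Li, Sun and Zhou combined the last two settings.

**Theorem 1.1** ([11]). *Let $X$ be a Hilbert space and $f:X\to X$ a contraction. Let $T:C\to X$ be quasi-nonexpansive, with $I-T$ demiclosed at zero. Let $T_r$ be the resolvent of a monotone bifunction $\phi$ satisfying conditions (A1)–(A4) of [11], and suppose that $\Omega=F(T)\cap EP(\phi)\neq\emptyset$. Assume that $\omega,\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\inf r_n>0$ and $\sum|r_{n+1}-r_n|<\infty$. Then*
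$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\big((1-\omega)I+\omega T\big)T_{r_n}x_n$$
*converges strongly to the solution of (1.1).*

The proof begins by solving (1.1) with the nonexpansive retraction $P_\Omega$. This step is special to Hilbert spaces, since every other Banach space of dimension at least three contains closed convex sets that are not nonexpansive retracts [16]. Two questions therefore precede any extension of Theorem 1.1. Which sets are nonexpansive retracts? Is the fixed point set of a quasi-nonexpansive mapping always one of them?

In 1973, Bruck answered the second question for nonexpansive mappings.

**Theorem 1.2** ([3]). *If $X$ is strictly convex and reflexive, and $T:C\to C$ is nonexpansive with $F(T)\ne\emptyset$, then $F(T)$ is a nonexpansive retract of $C$.*

In 1977, Beauzamy and Maurey [2] called a set $F$ *optimal* if for every $x\notin F$ there is $y\ne x$ with $\|y-p\|\le\|x-p\|$ for all $p\in F$. The nonempty optimal sets are precisely the fixed point sets of quasi-nonexpansive self-mappings of $X$. Their work and that of Calvert answer both questions for linear subspaces.

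**Theorem 1.3** ([2, 5]). *For a closed linear subspace $Y$ of a smooth, strictly convex, reflexive space, the following are equivalent: $Y$ is the range of a linear projection of norm at most one; $J(Y)$ is a linear subspace; $Y$ is optimal.*

Several classes of nonlinear sets have been studied: sets with interior points by Beauzamy [1], subsets of $\ell_p^n$, $\ell_p$ and $L^p$ in [21, 7, 8], and further classes by Ciesielski and Lewicki [6]. In the spaces of Theorem 1.3, it follows from work of Honda, Takahashi and Yao [9] that $J(K)$ is convex whenever a closed convex cone $K$ is a nonexpansive retract. Subspaces of nonsmooth spaces are considered in [13, 10].

In this paper, both questions are answered for arbitrary closed sets under the hypotheses of Theorem 1.3. No interior point, uniform convexity or uniform smoothness is needed, and $T$ may be discontinuous.

- Theorem 3.1 characterizes nonexpansive retracts by a condition on three points, and by a local condition that extends Calvert's. It identifies them with the optimal sets.
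- Theorem 3.2 treats families of mappings on a convex set $C$, and solves (1.1) under the Kadec–Klee property.
- Theorem 3.3 drops smoothness. When the affine hull of $F(T)$ is closed, the only obstruction to a nonexpansive retraction is linear. Example 3.4 shows that this obstruction occurs in dimension four.

I do not know whether the closed affine hull is necessary in Theorem 3.3. My proof of the solvability of (1.1) needs the Kadec–Klee property. Convergence of the iteration in Theorem 1.1 outside Hilbert spaces is not claimed.

## 2. Preliminaries

In what follows, $X$ is reflexive. A continuous, convex, coercive function then attains its minimum on every nonempty closed convex set.

If $X$ is smooth, $Jx$ is the Gâteaux derivative of $\frac12\|\cdot\|^2$ at $x$. The mapping $J$ is homogeneous and norm-to-weak continuous, and $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. We put $j(x)=Jx/\|x\|$ for $x\neq0$, and $j(0)=0$. The *Kadec–Klee property* means that $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$.

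The *tangent cone* of a convex set $F$ at $z\in F$ is
$$K_z(F)=\overline{\bigcup_{\lambda>0}\lambda(F-z)}.$$

Given $p_1,\dots,p_n\in C$ and weights $w_k\ge0$, not all zero, a *barycentre in $C$* is a minimizer over $C$ of
$$g(x)=\frac12\sum_{k=1}^nw_k\|x-p_k\|^2. \tag{2.1}$$
It exists, and it is unique if $X$ is strictly convex. We call $F\subset C$ *$n$-stable in $C$* if, for all $p_1,\dots,p_n\in F$ and all weights, some barycentre in $C$ belongs to $F$. An $n$-stable set is $m$-stable for $m\le n$.

The first lemma collects elementary facts; compare [2].

**Lemma 2.1.** *Let $X$ be strictly convex, and let $T:C\to C$ be quasi-nonexpansive.*

*(i) Every set that is $2$-stable in $C$ is convex.*

*(ii) $F(T)$ is closed, and is $n$-stable in $C$ for every $n$.*

*(iii) For each $x\in C$ there is $x'\in F(T)$ with $\|x'-p\|\le\|x-p\|$ for all $p\in F(T)$.*

*Proof.* (i) If $w_1+w_2=1$, then
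$$w_1\|x-p_1\|^2+w_2\|x-p_2\|^2\ge w_1w_2(\|x-p_1\|+\|x-p_2\|)^2\ge w_1w_2\|p_1-p_2\|^2.$$
Equality holds at $w_1p_1+w_2p_2$, so this point is the barycentre.

(ii) If $F(T)\ni p_n\to x$, then $\|Tx-p_n\|\le\|x-p_n\|\to0$, so $Tx=x$. If $b$ is the barycentre of points of $F(T)$, then $g(Tb)\le g(b)$. Uniqueness gives $Tb=b$.

(iii) The set of $y\in C$ with $\|y-p\|\le\|x-p\|$ for all $p\in F(T)$ is nonempty, closed, convex and invariant under $T$. Its unique nearest point to a given $p_0\in F(T)$ is therefore fixed by $T$. ∎

**Lemma 2.2.** *If a convex set $S$ is $3$-stable in $X$, then so is $\overline S$.*

*Proof.* Let $S\ni p_k^n\to p_k$ for $k=1,2,3$. Fix the weights, and let $g_n$ and $g$ be the corresponding functions (2.1). Choose minimizers $b_n\in S$ of $g_n$. They are bounded, so a subsequence converges weakly to some $b\in\overline S$. Along this subsequence,
$$g(b)\le\liminf g_n(b_n)\le\lim g_n(x)=g(x),\qquad\forall x\in X.\qquad∎$$

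The next compactness argument is the one used by Bruck [3].

**Lemma 2.3.** *Let $F\subset C$ be nonempty, closed and convex, and let $0\le\delta(x,p)\le\|x-p\|$ on $C\times F$. Suppose that, for all $x_1,\dots,x_m\in C$ and every nonempty finite $A\subset F$, there are $y_1,\dots,y_m\in F$ with*
$$\|y_i-y_k\|\le\|x_i-x_k\|,\qquad\|y_i-p\|\le\delta(x_i,p),\qquad\forall i,k,\ \forall p\in A. \tag{2.2}$$
*Then there is a nonexpansive retraction $R:C\to F$ with $\|Rx-p\|\le\delta(x,p)$ on $C\times F$.*

*Proof.* Fix $p_0\in F$. The set
$$\prod_{x\in C}\{y\in F:\|y-p_0\|\le\|x-p_0\|\}$$
is compact in the product of the weak topologies. Each condition $\|Rx-Rx'\|\le\|x-x'\|$ or $\|Rx-p\|\le\delta(x,p)$ defines a closed subset of it. By (2.2) with $p_0\in A$, these subsets have the finite intersection property. A point $R$ of their intersection fixes $F$, since $\delta(p,p)=0$. ∎

**Lemma 2.4.** *Let $D$ be a closed convex set with nonempty interior in a finite-dimensional space $E$, and let $y\in E\setminus D$. There are a boundary point $z$ of $D$ and a linear functional $\theta$ on $E$ such that*

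*(i) $\sup_D\theta=\theta(z)<\theta(y)$;*

*(ii) if $\theta(d)<0$, then $z+sd\in\operatorname{int}D$ for all small $s>0$.*

*Proof.* By [19, Theorem 18.8], $D$ is the intersection of its supporting half-spaces at points where the supporting hyperplane is unique. This gives (i) at such a point $z$.

If (ii) failed for some $d$, the ray $z+\mathbb R_+d$ would miss $\operatorname{int}D$. Separation would give a nonzero functional $\theta'$ with $\sup_D\theta'=\theta'(z)$ and $\theta'(d)\ge0$. By uniqueness, $\theta'$ is a positive multiple of $\theta$, a contradiction. ∎

**Lemma 2.5** ([12]). *If there is an $L$-Lipschitz retraction of a reflexive space onto a closed linear subspace $Y$, then there is a linear projection onto $Y$ of norm at most $L$.*

The last lemma is the main tool. It passes from moving one point into $F$ to moving all points at once. For a smooth space, a nonempty set $F$ and $p\in F$, put
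$$\sigma(x,p)=\sup_{q\in F}\langle x-p,j(q-p)\rangle. \tag{2.3}$$
This function is convex in $x$, and $0\le\sigma(x,p)\le\|x-p\|$.

**Lemma 2.6.** *Let $X$ be smooth. Let $F\subset C$ be nonempty, closed, convex and $n$-stable in $C$ for every $n$. Then there is a nonexpansive retraction $R:C\to F$ such that*
$$\|Rx-p\|\le\sigma(x,p),\qquad\forall x\in C,\ p\in F. \tag{2.4}$$

*Proof.* We verify (2.2) with $\delta=\sigma$. As in the classical proofs of Kirszbraun's theorem, we minimize the violation of the required inequalities.

Fix $x_1,\dots,x_m\in C$ and a nonempty finite $A\subset F$. For $y\in X^m$, set
$$a_{ik}(y)=\big(\|y_i-y_k\|^2-\|x_i-x_k\|^2\big)_+,\qquad b_{ip}(y)=\big(\|y_i-p\|^2-\sigma(x_i,p)^2\big)_+,$$
$$\Psi(y)=\frac14\sum_{i<k}a_{ik}(y)^2+\frac14\sum_i\sum_{p\in A}b_{ip}(y)^2.$$
The function $\Psi$ is continuous, convex, coercive and Gâteaux differentiable. Let $y$ minimize it over $F^m$, and write $a_{ik}$, $b_{ip}$ for the values at $y$. The $i$-th partial derivative of $\Psi$ at $y$ is
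$$\varphi_i=\sum_{k\ne i}a_{ik}J(y_i-y_k)+\sum_{p\in A}b_{ip}J(y_i-p).$$
Since $F$ is convex, $\langle q-y_i,\varphi_i\rangle\ge0$ for all $q\in F$.

Now $\varphi_i$ is also the derivative at $y_i$ of the convex function
$$g_i(x)=\frac12\sum_{k\ne i}a_{ik}\|x-y_k\|^2+\frac12\sum_{p\in A}b_{ip}\|x-p\|^2.$$
Hence $y_i$ minimizes $g_i$ over $F$. All the points $y_k$ and $p$ lie in $F$, so stability gives $\min_Fg_i=\min_Cg_i$. This equality is trivial if all the weights vanish. Thus $y_i$ minimizes $g_i$ over $C$, and
$$\langle x_i-y_i,\varphi_i\rangle\ge0.$$
Summing over $i$, and using that $J$ is odd, we get
$$
\begin{aligned}
0&\le\sum_{i<k}a_{ik}\langle(x_i-x_k)-(y_i-y_k),J(y_i-y_k)\rangle+\sum_{i,p}b_{ip}\langle(x_i-p)-(y_i-p),J(y_i-p)\rangle\\
&\le\sum_{i<k}a_{ik}\|y_i-y_k\|\big(\|x_i-x_k\|-\|y_i-y_k\|\big)+\sum_{i,p}b_{ip}\|y_i-p\|\big(\sigma(x_i,p)-\|y_i-p\|\big).
\end{aligned}
$$
In the last line, every term with $a_{ik}>0$ or $b_{ip}>0$ is strictly negative. So all these coefficients vanish, which is (2.2). Lemma 2.3 completes the proof. ∎

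## 3. Main results

**Theorem 3.1.** *Let $X$ be smooth and reflexive, and let $F\subset X$ be nonempty, closed and convex. The following are equivalent.*

*(i) $F$ is a nonexpansive retract of $X$.*

*(ii) Whenever three closed balls with centres in $F$ have a common point, they have a common point in $F$.*

*(iii) $F$ is $3$-stable in $X$.*

*(iv) $J(K_z(F))$ is convex for every $z\in F$.*

*If $X$ is also strictly convex, these conditions are equivalent to*

*(v) $F=F(T)$ for a quasi-nonexpansive mapping $T:X\to X$.*

*In that case (i), (ii), (iii) and (v) are equivalent for every nonempty closed set $F$, and each implies that $F$ is convex.*

*Proof.* (i)⇒(ii). A nonexpansive retraction onto $F$ maps every ball centred in $F$ into itself.

(ii)⇒(iii). Let $b$ be a barycentre of $p_1,p_2,p_3\in F$. By (ii), some $y\in F$ satisfies $\|y-p_k\|\le\|b-p_k\|$ for $k=1,2,3$. Then $y$ is also a barycentre.

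(iii)⇒(iv). Fix $z\in F$ and put $K=K_z(F)$. The sets $\lambda(F-z)$ are convex and $3$-stable, and they increase with $\lambda$. So their union is convex and $3$-stable. By Lemma 2.2, $K$ is $3$-stable.

Let $v_1,v_2\in K$ and $\varphi=Jv_1+Jv_2$. Define
$$h(x)=\frac12\|x\|^2-\langle x,\varphi\rangle,\qquad h_n(x)=\frac12\|x\|^2+\frac1{2n}\sum_{k=1}^2\big(\|nv_k-x\|^2-\|nv_k\|^2\big).$$
Convexity of $\|\cdot\|^2$ gives $h_n\ge h$, and smoothness gives $h_n\to h$ pointwise.

The minimizers of $h_n$ are the barycentres of $0,nv_1,nv_2\in K$ with weights $1,\frac1n,\frac1n$. Choose such a minimizer $b_n\in K$. Since $h(b_n)\le h_n(b_n)\le h_n(0)=0$, the sequence $\{b_n\}$ is bounded. A subsequence converges weakly to some $b\in K$, and along it
$$h(b)\le\liminf h(b_n)\le\lim h_n(x)=h(x),\qquad\forall x\in X.$$
Thus $b$ minimizes $h$ over $X$, so $Jb=\varphi$. The cone $J(K)$ is therefore closed under addition, and hence convex.

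(iv)⇒(i). Let $g$ be a function (2.1), with any number of points $p_k\in F$. Let $z$ minimize $g$ over $F$, and put
$$\varphi=\sum_kw_kJ(p_k-z)=-g'(z).$$
Then $\langle v,\varphi\rangle\le0$ for all $v\in K_z(F)$. By (iv), $J(K_z(F))$ is a convex cone, so $\varphi=Jv$ for some $v\in K_z(F)$. It follows that $\|v\|^2=\langle v,\varphi\rangle\le0$. Hence $\varphi=0$, and $z$ minimizes $g$ over $X$.

So $F$ is $n$-stable in $X$ for every $n$, and Lemma 2.6 gives (i).

Finally, let $X$ be strictly convex. Clearly (i) implies (v), and (v) implies (iii) by Lemma 2.1(ii). Neither these implications nor (i)⇒(ii)⇒(iii) use the convexity of $F$. Condition (iii) implies convexity by Lemma 2.1(i). ∎

The number three cannot be lowered, because every convex set satisfies (ii) for two balls. For a linear subspace $Y$ we have $K_z(Y)=Y$, so (iv) is Calvert's condition.

We now return to (1.1). A retraction $Q:C\to F$ is *sunny* if $Q(Qu+t(u-Qu))=Qu$ whenever $t\ge0$ and the argument lies in $C$. The link between sunny retractions and variational inequalities goes back to Bruck [4] and Reich.

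**Theorem 3.2.** *Let $X$ be smooth, strictly convex and reflexive. Let $\mathcal T$ be a family of quasi-nonexpansive mappings from $C$ into $X$ whose set $\Omega$ of common fixed points is nonempty. Assume that all members of $\mathcal T$ map $C$ into $C$, or that $C$ is a nonexpansive retract of $X$. Then $\Omega$ is a nonexpansive retract of $C$.*

*If $X$ also has the Kadec–Klee property, there is a sunny nonexpansive retraction $Q:C\to\Omega$. For every contraction $f:C\to C$, problem (1.1) then has exactly one solution, the fixed point of $Qf$.*

*Proof.* The set $\Omega$ is closed, by the argument of Lemma 2.1(ii). If the mappings take values in $C$, the same lemma and the uniqueness of barycentres show that $\Omega$ is $n$-stable in $C$ for every $n$.

Suppose instead that $C$ is a nonexpansive retract of $X$. Then the barycentre $b$ in $X$ of finitely many points of $\Omega$ lies in $C$. For each $T\in\mathcal T$ we have $g(Tb)\le g(b)$, so $Tb=b$. Again $\Omega$ is $n$-stable in $C$.

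In both cases $\Omega$ is convex. Lemma 2.6 provides a nonexpansive retraction $R:C\to\Omega$ satisfying (2.4) with $F=\Omega$.

Assume now the Kadec–Klee property, and fix $u\in C$. We shall find $z\in\Omega$ with
$$\langle u-z,J(p-z)\rangle\le0,\qquad\forall p\in\Omega. \tag{3.1}$$
Following Reich [18], we take for $z$ an asymptotic centre. Step 2 below replaces the uniform smoothness used there.

**Step 1.** The mapping
$$G_nx=R\Big(\big(1-\tfrac1n\big)x+\tfrac1nu\Big)$$
is a contraction of $\Omega$ with modulus $1-\frac1n$. Its fixed point $z_n$ satisfies $\|z_n-p\|\le\|u-p\|$ for $p\in\Omega$. So $\tau(x)=\limsup_n\|x-z_n\|$ is convex, coercive and $1$-Lipschitz on $X$.

Let $z$ minimize $\tau$ over $\Omega$, and put $\nu=\sigma(u,z)$. Inequality (3.1) says that $\nu=0$. Suppose, to the contrary, that $\nu>0$.

Put $y_{n,k}=G_n^kz$. By (2.4) and the convexity of $\sigma(\cdot,z)$,
$$\|y_{n,k+1}-z\|\le\|y_{n,k}-z\|+\frac\nu n.$$
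Hence, for $k\ge1$, the vectors $v_{n,k}=\frac nk(y_{n,k}-z)$ satisfy $\|v_{n,k}\|\le\nu$.

**Step 2.** We show that $v_{n,k}$ converges strongly, as $k/n\to0$, to a vector $v$ of norm $\nu$.

Fix $p\in\Omega\setminus\{z\}$, and put $\tilde y_{n,l}=y_{n,l}+\frac1n(u-y_{n,l})$. Then
$$\|p-y_{n,l+1}\|\le\|p-\tilde y_{n,l}\|\le\|p-y_{n,l}\|-\frac1n\langle u-y_{n,l},j(p-\tilde y_{n,l})\rangle.$$
For $0\le l<k$, both $y_{n,l}$ and $\tilde y_{n,l}$ lie within $(\nu+\|u-z\|)k/n$ of $z$. Since $j$ is norm-to-weak continuous at $p-z$, summation over $l$ gives
$$\|p-y_{n,k}\|\le\|p-z\|-\frac kn\big(\langle u-z,j(p-z)\rangle+o(1)\big)\qquad(k/n\to0).$$
On the other hand,
$$\|p-y_{n,k}\|\ge\|p-z\|-\frac kn\langle v_{n,k},j(p-z)\rangle.$$
Therefore
$$\liminf_{k/n\to0}\langle v_{n,k},\varphi\rangle\ge\langle u-z,\varphi\rangle \tag{3.2}$$
for $\varphi=j(p-z)$. Since the $v_{n,k}$ are bounded, (3.2) holds for every $\varphi$ in the closed convex hull of $j(\Omega-z)$. This hull is weakly compact, so it contains some $\varphi$ with $\|\varphi\|\le1$ and $\langle u-z,\varphi\rangle=\nu$.

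For this $\varphi$ we obtain $\langle v_{n,k},\varphi\rangle\to\nu$, and hence $\|v_{n,k}\|\to\nu$ and $\|\varphi\|=1$. By reflexivity and strict convexity, exactly one $v$ satisfies $\|v\|\le\nu$ and $\langle v,\varphi\rangle=\nu$. So $v_{n,k}\rightharpoonup v$ and $\|v\|=\nu$. The Kadec–Klee property gives strong convergence.

**Step 3.** Let $\varepsilon>0$. Choose $s\in(0,1)$ such that $\|v_{n,k}-v\|\le\varepsilon$ whenever $0<k/n\le s$. With $k_n=\lfloor sn\rfloor$ we have
$$\limsup_n\|y_{n,k_n}-(z+sv)\|\le\varepsilon s,\qquad\|y_{n,k_n}-z_n\|\le\big(1-\tfrac1n\big)^{k_n}\|z-z_n\|.$$
Consequently
$$\operatorname{dist}(z+sv,\Omega)\le\varepsilon s,\qquad\tau(z+sv)\le e^{-s}\tau(z)+\varepsilon s. \tag{3.3}$$
Since $z$ minimizes $\tau$ over $\Omega$, it follows that $\tau(z)\le e^{-s}\tau(z)+2\varepsilon s$. As $1-e^{-s}\ge s/2$, this gives $\tau(z)\le4\varepsilon$.

Thus $\tau(z)=0$, that is, $z_n\to z$. Now (3.3) reads $s\nu\le\varepsilon s$, which is false for $\varepsilon<\nu$. This proves (3.1).

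**Step 4.** If $(u,z)$ and $(u',z')$ both satisfy (3.1), addition gives
$$\|z-z'\|^2\le\langle u-u',J(z-z')\rangle.$$
So $Qu=z$ is well defined and nonexpansive. By (3.1) and uniqueness, $Q$ is a sunny retraction onto $\Omega$. Problem (1.1) is equivalent to $z=Qf(z)$, which has a unique solution by the contraction principle. ∎

The family $\mathcal T$ may include nonexpansive resolvents of accretive operators, which play the role of $T_r$ in Theorem 1.1. If the norm is uniformly Gâteaux differentiable, the Kadec–Klee property is not needed. In that case the second assertion follows from the first and from Reich's theorem [17] that nonexpansive retracts in such reflexive spaces are sunny nonexpansive retracts.

Next we drop smoothness. The proof of Lemma 2.6 then fails, and groups of points must be moved together.

**Theorem 3.3.** *Let $X$ be strictly convex and reflexive, let $T:X\to X$ be quasi-nonexpansive, and put $F=F(T)$. Suppose that $Y=\operatorname{span}(F-F)$ is closed.*

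*(i) $F$ is a nonexpansive retract of its affine hull.*

*(ii) $F$ is a nonexpansive retract of $X$ if and only if $Y$ is the range of a linear projection of norm at most one.*

*(iii) Such a projection exists if $\dim Y\le1$ or $\operatorname{codim}Y\le1$. In particular, $F$ is a nonexpansive retract of $X$ if $F$ has an interior point or if $\dim X\le3$.*

*Proof.* By Lemma 2.1, $F$ is closed and convex. After a translation we may assume that $0\in F$, so that $Y$ is the affine hull of $F$.

Every finite subset of $Y$ lies in a subspace $E$ spanned by finitely many points of $F$. The set $F\cap E$ has nonempty interior in $E$. In particular,
$$\text{every finite subset of }Y\text{ lies in }\lambda(F-p)\text{ for some }\lambda>0,\ p\in F. \tag{3.4}$$

(i) Fix $x_1,\dots,x_m\in Y$, a finite set $A\subset F$ and $p_0\in A$. Let $\mathcal D$ be the set of $y\in Y^m$ satisfying the inequalities (2.2) with $\delta(x,p)=\|x-p\|$. It contains $(x_1,\dots,x_m)$, and it is weakly compact because $Y$ is closed. Let $y$ minimize $\sum_i\|y_i-p_0\|$ over $\mathcal D$. By Lemma 2.3, it suffices to show that $y\in F^m$.

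Suppose that $y_1\notin F$. Choose $E$ as above, containing $A$ and all the $y_i$. Apply Lemma 2.4 to $F\cap E$ and $y_1$, obtaining $z$ and $\theta$. Put
$$M=\{i:\theta(y_i)>\theta(z)\},$$
$$\Delta=\{y_k-y_i:i\in M,\ k\notin M\}\cup\{p-y_i:i\in M,\ p\in A\}.$$
Then $1\in M$, and $\theta(d)<0$ for every $d$ in the finite set $\Delta$. So there is $s>0$ such that all the points $z+sd$, $d\in\Delta$, are interior to $F\cap E$ in $E$.

Since $z$ is a boundary point, we can choose $x\in E\setminus F$ so close to $z$ that $x+sd\in F$ for all $d\in\Delta$. Take $x'\in F$ as in Lemma 2.1(iii), and put $e=(x'-x)/s$. Then $e\in Y\setminus\{0\}$, and $\|d-e\|\le\|d\|$ for $d\in\Delta$. By strict convexity,
$$\big\|d-\tfrac12e\big\|<\|d\|,\qquad\forall d\in\Delta.$$
Replace $y_i$ by $y_i+\frac12e$ for every $i\in M$. Each distance in (2.2) either stays the same or changes from $\|d\|$ to $\|d-\frac12e\|$ with $d\in\Delta$. So the new tuple lies in $\mathcal D$, and $\sum_i\|y_i-p_0\|$ has strictly decreased. This contradiction proves (i).

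(ii) Given the projection, compose it with the retraction from (i).

Conversely, suppose that $F$ is a nonexpansive retract of $X$. Then so is each set $\lambda(F-p)\subset Y$. By (3.4) and Lemma 2.3, $Y$ is a nonexpansive retract of $X$. Lemma 2.5 gives the projection.

(iii) The cases $Y=X$ and $Y=\{0\}$ are trivial. The case $\dim Y=1$ follows from the Hahn–Banach theorem.

Let $\operatorname{codim}Y=1$ and $x\notin Y$. Each $\lambda(F-p)$ is the fixed point set of a quasi-nonexpansive self-mapping of $X$. So Lemma 2.1(iii), (3.4) and weak compactness give $x'\in Y$ with $\|x'-v\|\le\|x-v\|$ for all $v\in Y$. By translation and scaling,
$$\|v\|\le\|v+t(x-x')\|,\qquad\forall v\in Y,\ t\in\mathbb R.$$
Thus the projection onto $Y$ along $x-x'$ has norm at most one. ∎

The following example shows that the dimension bound is sharp, and that smoothness cannot be omitted from Theorems 3.1 and 3.2. It is in the spirit of Lindenstrauss's example [13] of a subspace that is one-complemented in each of its one-dimensional extensions, but not in the whole space.

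**Example 3.4.** *There are a strictly convex norm on $\mathbb R^4$ and a continuous quasi-nonexpansive self-mapping whose fixed point set is not a nonexpansive retract.*

*Proof.* Identify $\mathbb R^4$ with $\mathbb C^2$, and write $a\cdot b=\operatorname{Re}(a\bar b)$ for $a,b\in\mathbb C$. For $|\gamma|=1$, put
$$h_\gamma(z)=\operatorname{Re}(\gamma^4)\,(z\cdot\gamma)+4\,|z\cdot i\gamma|,\qquad N(y,z)=\max_{|\gamma|=1}\big(y\cdot\gamma+h_\gamma(z)\big).$$
Each $h_\gamma$ is sublinear and $h_{-\gamma}(z)=h_\gamma(-z)$, so $N$ is a seminorm. Also $N(y,0)=|y|$. Hence
$$\|(y,z)\|^2=N(y,z)^2+|y|^2+|z|^2$$
defines a strictly convex norm.

Let $q(z)=\operatorname{Re}\big((z/|z|)^4\big)z$, with $q(0)=0$. If $z=|z|\gamma e^{i\vartheta}$, then
$$q(z)\cdot\gamma-\operatorname{Re}(\gamma^4)(z\cdot\gamma)\le|z|\,|e^{4i\vartheta}-1|\le4|z|\,|\sin\vartheta|=4\,|z\cdot i\gamma|.$$
Thus $q(z)\cdot\gamma\le h_\gamma(z)$, and so $|y+q(z)|\le N(y,z)$.

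Define $T(y,z)=(y+\frac12q(z),0)$. Then $F(T)=\mathbb C\times\{0\}$. For $p\in\mathbb C$,
$$\|T(y,z)-(p,0)\|^2=2\big|y-p+\tfrac12q(z)\big|^2\le|y-p+q(z)|^2+|y-p|^2\le\|(y-p,z)\|^2.$$
So $T$ is quasi-nonexpansive.

Suppose that $F(T)$ is a nonexpansive retract. By Lemma 2.5, some projection $(y,z)\mapsto(y+Lz,0)$, with $L$ real-linear, has norm one. Therefore
$$2|t\gamma+Lz|^2\le N(t\gamma,z)^2+t^2+|z|^2.$$
As $t\to\infty$, the maximizers defining $N(t\gamma,z)$ tend to $\gamma$, so $N(t\gamma,z)=t+h_\gamma(z)+o(1)$. Comparing the terms of order $t$ gives $2Lz\cdot\gamma\le h_\gamma(z)$. With $z=\pm\gamma$, we obtain
$$2L\gamma\cdot\gamma=\operatorname{Re}(\gamma^4),\qquad|\gamma|=1.$$
The orthonormal basis $\{1,i\}$ now gives $\operatorname{tr}L=1$. The orthonormal basis $\{e^{i\pi/4},e^{3i\pi/4}\}$ gives $\operatorname{tr}L=-1$. This is a contradiction. ∎

We end with two applications of Theorem 3.1.

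**Corollary 3.5.** *Let $X$ be smooth, strictly convex and reflexive, and let $A_0\subset X$ be nonempty. Let $A_{n+1}$ consist of all barycentres in $X$ of triples of points of $A_n$. Then $\overline{\bigcup_nA_n}$ is the smallest nonexpansive retract of $X$ containing $A_0$.*

*Proof.* The sets $A_n$ increase, so their union is $3$-stable. It is convex by Lemma 2.1(i). Its closure is a nonexpansive retract by Lemma 2.2 and Theorem 3.1. Every nonexpansive retract containing $A_0$ is closed, and contains each $A_n$ by Lemma 2.1(ii). ∎

**Corollary 3.6.** *Let $1<r<\infty$. A nonempty closed subset $F$ of real $L^r(\mu)$ is a nonexpansive retract if and only if it contains the function*
$$\omega\longmapsto\operatorname*{argmin}_{t\in\mathbb R}\sum_{k=1}^3w_k|t-p_k(\omega)|^r$$
*for all $p_1,p_2,p_3\in F$ and all weights $w_k\ge0$, not all zero.*

*Proof.* This function is the unique minimizer of $\sum_kw_k\|\cdot-p_k\|^r$. A point $b\notin\{p_1,p_2,p_3\}$ is that minimizer exactly when
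$$\sum_kw_k\|b-p_k\|^{r-2}J(b-p_k)=0.$$
This says that $b$ is the barycentre with weights $w_k\|b-p_k\|^{r-2}$. As the weights vary, the stated condition is therefore equivalent to $3$-stability, and Theorem 3.1 applies. ∎
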